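# A Short Proof of the Boundary between Rational and Exponential Learning Curves

Claude

*Autonomous unpublished manuscript*

Schuurmans (1997) stated that a chain of concepts has an exponential worst case learning curve if it is scattered, and a rational one if it contains a dense subchain. We give a short, self-contained proof of this boundary, with one necessary correction. The scattered half is proved as stated: the learner guesses the last consistent entry of a fixed list. The dense half is false as printed, because every countable class permits exponential convergence. It becomes true when the target may be a limit of concepts in the chain, as in the later theory of universal learning. In that form we prove it by a direct adversary argument, with a single distribution for all learners and the sharp rate $t^{-1}$ in place of $t^{-1-\varepsilon}$. We also show that, among Borel chains, the countable somewhere-dense ones are the only exceptions to the printed statement.

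## 1. INTRODUCTION

Fix a target concept and a distribution of domain objects, and plot a learner's expected error against the number $t$ of training examples. In experiments this *learning curve* sometimes falls like $t^{-1}$ and sometimes exponentially [5]. Minimax bounds [9] cannot tell the two cases apart, since they allow the target and the distribution to change with $t$.

Schuurmans [14] studied the worst case with both held fixed. His main result [14, Corollary 5] concerns *chains*, that is, classes totally ordered by inclusion. It asserts that the best achievable curve is rational when the chain has a dense subchain, and exponential otherwise.

### 1.1. *Issue*

The argument in [14] is long. Its lower bound compares every learner with a nearly Bayes-optimal one under a specially designed prior. Its upper bound assigns ordinal orders to limit concepts, relates these to iterated condensations, compactifies the chain, and proves that the result is still scattered.

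There is also a problem with the statement. The initial segments of $[0,1]$ with rational endpoints form a dense chain, yet one learner converges exponentially to each of them under every distribution (Section 3.1). So no proof of the printed statement exists. We need to find the true statement as well as a short proof.

### 1.2. *Results*

Let $\overline C$ be the closure of the chain $C$ under unions and intersections. After three routine bounds in Section 3, we prove the following in Section 4.

1. If $C$ has a dense subchain, then one distribution forces every learner to have expected error at least $1/(16t)$ at $t=2,8,32,\dots$, for some fixed target in $\overline C$ (Theorem 4). The target can be taken in $C$ if $C$ contains a continuous chain or is closed under countable unions.

2. If $C$ has no dense subchain, then one learner converges exponentially for every distribution and every target in $\overline C$, and so for every target in $C$ (Theorem 5). The chain may have any cardinality.

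Together these give the exact boundary (Corollary 2). The proofs use no result from [14] or from other work on learning.

Section 5 is a supplement on which the main proof does not depend. It determines exactly which Borel chains satisfy the printed statement, with targets confined to $C$.

### 1.3. *Significance and Related Work*

The closest later work is that of Bousquet, Hanneke, Moran, van Handel, and Yehudayoff [4]. They show that a class admits exponential rates exactly when it has no infinite Littlestone tree. Their model requires only that the class contain concepts of arbitrarily small error, so it admits limit targets. Our correction follows their convention. Their theorem is far more general than ours, and its specialization to chains is the only other proof of the corrected boundary that we know.

The upper bound in [4] obtains an online learner from an infinite game, estimates a suitable batch size, runs the learner on many batches, and takes a majority vote; see also [7]. The lower bound randomizes both the target and the distribution, then extracts a fixed pair by Fatou's lemma. Other lower bounds for fixed targets appear in [1, 3].

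Our proofs need none of these steps. For the upper bound, a single consistent learner has zero error as soon as its sample meets two fixed sets. For the lower bound, the distribution is fixed in advance and the target is chosen one bit at a time, each bit settling one sample size.

Several ingredients are borrowed.

- Preferring some consistent members of $\overline C$ to others according to an ordinal is the idea behind Schuurmans' strategy CHOLC.
- Our list is built by a one-pair-at-a-time version of Hausdorff's condensation [8, 13]. It is akin to the classical well-ordering of a scattered space by repeated removal of isolated points.
- Trees with geometrically decreasing weights occur in [4, 14]. Descending a tree against the learner's prediction is Littlestone's adversary [12].
- Proposition 1 is Gold's identification by enumeration [6] combined with the finite-class bound of [14]. A related result for regression appears in [10]. We have not seen its conflict with [14] recorded.
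- Propositions 2 and 3 are from [14]. We prove the second by the leave-one-out method of [9].

## 2. FORMAL MODEL

Concepts are subsets of a nonempty domain $X$, and $\subset$ denotes strict inclusion. Objects $\mathbf x^t=\langle x_1,\dots,x_t\rangle$ are drawn independently from a distribution $\mathrm P$ and labelled by a target $c$, giving a training sequence $c\mathbf x^t$. A *learner* $L$ maps training sequences to subsets of $X$. A set is *consistent* with a sequence if it reproduces all the labels. The learning curve of $L$ is

$$\mathrm{err}_t(L,\mathrm P,c)=\mathrm E_{\mathbf x^t}\,\mathrm P\big(L(c\mathbf x^t)\,\triangle\, c\big).$$

DEFINITION 1 (Worst Case Learning Curve [14]). We write $\mathrm{LC}(C)=\Theta'(t^{-1})$ if

1. some learner has $\mathrm{err}_t=O(t^{-1})$ for every $\mathrm P$ and every $c\in C$; and
2. for every learner there are $\mathrm P$, $c\in C$, and $a>0$ with $\mathrm{err}_t\ge a/t$ for infinitely many $t$.

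We write $\mathrm{LC}(C)=e^{\Theta'(-t)}$ if the same two conditions hold with bounds of the form $ae^{-bt}$, where $a,b>0$. All constants may depend on $\mathrm P$ and $c$.

DEFINITION 2 (Chains). A chain is *dense* if it has at least two members and has a member strictly between any two. It is *continuous* if it is order-isomorphic to $\mathbb R$. It is *somewhere-dense* if it has a dense subchain, and *scattered* otherwise.

A chain $C$ also orders the domain. Write $x\preceq y$ if every concept containing $y$ contains $x$. This is a linear order, possibly with ties, and $x\prec y$ means that some concept contains $x$ but not $y$.

DEFINITION 3 (Cuts). A *cut* is an initial segment of this order, that is, a set $h$ such that $x\prec y$ whenever $x\in h$ and $y\notin h$. We denote the set of cuts by $\overline C$.

The cuts form a chain that contains $C$, $\varnothing$, and $X$, and is closed under unions and intersections. Conversely, each cut $h$ equals $\bigcup_{x\in h}\bigcap_{y\notin h}c_{xy}$, where $c_{xy}\in C$ contains $x$ but not $y$. So $\overline C$ is the closure described in Section 1.2.

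Measurability is left implicit in [14], and we use the following conventions. Singletons, cuts, and hypotheses are measurable. In Proposition 3 we also take the relation $\prec$ to be measurable for the completion of $\mathrm P^2$. If a learner's error is not a measurable function of the sample, $\mathrm E$ denotes outer expectation.

## 3. BASIC BOUNDS

### 3.1. *Countable Concept Classes*

We start with the observation that makes a correction necessary. Let $C=\{c_1,c_2,\dots\}$.

**Strategy FIRST.** Guess the consistent concept of least index.

PROPOSITION 1 (Countable UB). *For a countable class $C$, strategy* FIRST *converges exponentially for every $\mathrm P$ and every target in $C$.*

*Proof.* If the target is $c_n$, the guess is one of $c_1,\dots,c_n$. Let $d_i=\mathrm P(c_i\triangle c_n)$. Then $c_i$ is consistent with probability $(1-d_i)^t$, so $\mathrm{err}_t\le\sum_{i<n}d_i(1-d_i)^t$. ∎

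As in [14], a class is *non-trivial* if two of its concepts disagree at some object and agree at another. Every somewhere-dense chain is non-trivial.

PROPOSITION 2 (Universal LB). *For a non-trivial class $C$ there is a distribution under which every learner has $\mathrm{err}_t\ge 2^{-t-1}$ infinitely often, for some target in $C$.*

*Proof.* Let $c,d\in C$ disagree at $x$ and agree at $z$, and let $\mathrm P$ be uniform on $\{x,z\}$. With probability $2^{-t}$ every training object is $z$. The learner then makes the same guess for $c$ and $d$, and for one of them this guess is wrong at $x$. One of the two targets plays this role for infinitely many $t$. ∎

COROLLARY 1. *Every non-trivial countable class has $\mathrm{LC}(C)=e^{\Theta'(-t)}$.*

The dense chain $\{[0,q]:q\in\mathbb Q\cap[0,1]\}$ is therefore a counterexample to Theorem 5 and Corollaries 3 and 5 of [14].

The faulty step there is Lemma 9. It passes from an average over targets to a single target by analogy with Lemma 5 of that paper. But the proof of Lemma 5 needs the largest expected error to be within a constant factor of the average. In Lemma 9 the available factor grows like $t^{2\varepsilon}$.

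### 3.2. *Arbitrary Concept Chains*

PROPOSITION 3 (Chain UB). *For a chain $C$, any learner that guesses consistent cuts has $\mathrm{err}_t\le 2/(t+1)$ for every $\mathrm P$ and every target in $\overline C$.*

*Proof.* Draw a test object $x_{t+1}$. Call one of the $t+1$ examples *extreme* if it is positive and strictly above all other positive examples, or negative and strictly below all other negative examples. At most two examples are extreme, so by symmetry the test example is extreme with probability at most $2/(t+1)$. A cut consistent with the first $t$ examples can misclassify the test example only if it is extreme. ∎

Some measurability assumption is needed here, as a familiar type of example shows (cf. [2]). Take the initial segments of $X=\omega_1$, the target $X$, and the measure that gives co-countable sets probability 1. The smallest consistent cut then always has error 1.

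## 4. EXACT BOUNDARY

### 4.1. *Dense Concept Chains*

THEOREM 4 (Dense LB). *Let $D$ be a dense subchain of a chain $C$. There is a distribution $\mathrm P$ such that, for every learner $L$, some target $c\in\overline C$ satisfies*

$$\mathrm{err}_t(L,\mathrm P,c)\ \ge\ \frac1{16\,t}\qquad\text{for all } t=4^k/2,\quad k=1,2,\dots$$

*The target can be taken to be a countable union of members of $D$. If $D$ is continuous, it can be taken in $D$.*

*Proof.* Splitting $D$ repeatedly gives a binary tree of intervals. (Lemmas are proved in Appendix A.)

LEMMA 1. *There are concepts $a_v\subset b_v$ in $D$ and distinct objects $x_v$, indexed by finite binary words $v$, such that*

(i) *$a_v=a_{v0}\subset b_{v0}\subset a_{v1}\subset b_{v1}=b_v$ and $x_v\in a_{v1}-b_{v0}$;*

(ii) *$x_u\in b_v-a_v$ if and only if $v$ is a prefix of $u$.*

Put $\mathrm P\{x_v\}=\frac12\,4^{-|v|}$. These weights sum to 1, and by (ii),

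$$\mathrm P(b_v-a_v)=\sum_{j\ge0}2^j\cdot\tfrac12\,4^{-|v|-j}=4^{-|v|}.$$

Let $[v]$ be the set of cuts $c$ with $a_v\subseteq c\subseteq b_v$. By (i), $[v]$ contains both $[v0]$, whose members exclude $x_v$, and $[v1]$, whose members include $x_v$.

Fix $L$ and a word $v$ of length $k\ge1$, and let $t=4^k/2$. With probability at least $1-t4^{-k}=1/2$, no training object falls in $b_v-a_v$. On this event every target in $[v]$ gives the same labels as $a_v$, so the learner guesses $L(a_v\mathbf x^t)$.

Split the event in two according to whether this guess contains $x_v$. One part has probability at least $1/4$. Put $v'=v0$ if the guess contains $x_v$ on that part, and $v'=v1$ otherwise. For *every* target $c\in[v']$, the learner now misclassifies $x_v$ with probability at least $1/4$. Hence

$$\mathrm{err}_t(L,\mathrm P,c)\ \ge\ \tfrac14\cdot\tfrac12\,4^{-k}=\frac1{16\,t}.$$

Start with the word $v_1=0$ and set $v_{k+1}=v_k'$. The intervals $[v_k]$ are nested, and any target in all of them satisfies the theorem. One such target is $\bigcup_k a_{v_k}$. If $D$ is continuous, another is the least upper bound of the $a_{v_k}$ in $D$. ∎

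### 4.2. *Scattered Concept Chains*

A scattered chain may be uncountable, so the proof of Proposition 1 does not apply. Instead we use a transfinite list and prefer its late entries.

THEOREM 5 (Scattered UB). *For a scattered chain $C$ there is a learner* LAST *with the following property. For every $\mathrm P$ and every $c\in\overline C$ there is $p>0$ such that*

$$\mathrm{err}_t(\mathsf{LAST},\mathrm P,c)\le 2(1-p)^t\qquad\text{for all }t.$$

*Proof.* Scatteredness is used only to build the list.

LEMMA 2. *There is a well-ordered list of distinct cuts in which every training sequence labelled by a cut has a last consistent entry.*

**Strategy LAST.** Guess the last consistent entry of the list.

Fix $\mathrm P$ and $c$. Call an entry $h$ *bad* if $\mathrm P(h\triangle c)>0$ and LAST guesses $h$ on some sequence labelled by $c$. Since the cuts form a chain, each bad entry is a superset or a subset of $c$.

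Suppose there is a bad superset, and let $g$ be the earliest one in the list. We claim that every bad superset $h$ contains $g$. Otherwise $c\subset h\subset g$. Take a sequence labelled by $c$ on which LAST guesses $g$. Both $c$ and $g$ are consistent with it, so $h$ is too. As $g$ is the last consistent entry, $h$ comes before $g$. This contradicts the choice of $g$.

Since LAST is consistent, it can therefore guess a bad superset only when the sample misses $g-c$, a fixed set of positive probability. Symmetrically, it can guess a bad subset only when the sample misses $c-g'$, where $g'$ is the earliest bad subset.

Let $p>0$ be a lower bound on the probabilities of these sets, of which there are at most two. Outside an event of probability at most $2(1-p)^t$, the guess has zero error. ∎

Combining Theorem 5 with Proposition 2, and Theorem 4 with Proposition 3, gives the boundary.

COROLLARY 2 (Exact Boundary). *Let $C$ be a non-trivial chain.*

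1. *If $C$ is scattered, then $\mathrm{LC}(\overline C)=e^{\Theta'(-t)}$ and $\mathrm{LC}(C)=e^{\Theta'(-t)}$.*
2. *If $C$ is somewhere-dense, then $\mathrm{LC}(\overline C)=\Theta'(t^{-1})$. If in addition $C$ contains a continuous chain or is closed under countable unions, then $\mathrm{LC}(C)=\Theta'(t^{-1})$.*

*In particular, $\mathrm{LC}(\overline C)$ is exponential if and only if $C$ is scattered, and rational if and only if $C$ is somewhere-dense.*

## 5. CLOSURE EFFECTS

We first compare targets in $\overline C$ with the convention of [4]. Suppose that $C$ contains concepts of arbitrarily small error for some distribution of labelled examples. Choose $c_n\in C$ with summable errors. By the Borel–Cantelli lemma, the cut $\bigcup_m\bigcap_{n\ge m}c_n$ has zero error. So our upper bounds cover every distribution allowed in [4]. The hard distribution of Theorem 4 is also allowed there, since $a_{v_k}$ has error at most $4^{-k}$.

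Next we ask what happens if targets must lie in $C$ itself. Call $C$ a *Borel chain* if $C=\{c_y:y\in Y\}$, where $X$ and $Y$ are Polish spaces and $\{(y,x):x\in c_y\}$ is Borel.

PROPOSITION 6 (Borel Boundary). *A non-trivial Borel chain has $\mathrm{LC}(C)=e^{\Theta'(-t)}$ if it is countable, and $\mathrm{LC}(C)=\Theta'(t^{-1})$ if it is uncountable.*

*Proof.* The countable case is Corollary 1. For the other case we use a consequence of two classical theorems of descriptive set theory.

LEMMA 3. *An uncountable Borel chain contains a continuous chain.*

Theorem 4 now gives the lower bound with a target in $C$. Proposition 3 gives the upper bound for a learner that guesses consistent members of $C$. No further measurability assumption is needed, because these guesses are Borel and $\prec$ is analytic. ∎

By Lemma 3, every uncountable Borel chain is somewhere-dense. So a non-trivial Borel chain violates the printed statement of [14] exactly when it is countable and somewhere-dense. For all other non-trivial Borel chains, we have proved the statement as printed.

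## 6. DISCUSSION AND RESEARCH DIRECTIONS

Each half of the boundary comes from one operation on intervals. A dense chain can be split forever, and each split defeats the learner at one sample size. A scattered chain allows its domain to be merged into a single interval, and the order of the merges tells the learner what to guess.

Two questions remain. First, we have not characterized $\mathrm{LC}(C)$ for arbitrary non-Borel chains when targets are confined to $C$. Second, the analysis of LAST relies on a cut having only two sides on which to err. It would be interesting to know whether an equally direct rule recovers the exponential rates of [4] for general classes.

## APPENDIX A: PROOFS OF LEMMAS

*Proof of Lemma 1.* For the empty word, take any two members of $D$. Given $a_v\subset b_v$, use density to choose $b_{v0}\subset a_{v1}$ strictly between them. Choose any $x_v\in a_{v1}-b_{v0}$, and put $a_{v0}=a_v$ and $b_{v1}=b_v$. This gives (i).

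Write $J_v=b_v-a_v$. Then $J_{v0}$, $\{x_v\}$, and $J_{v1}$ are disjoint subsets of $J_v$. If $v$ is a prefix of $u$, then $x_u\in J_u\subseteq J_v$. If $u$ is a proper prefix of $v$, then $J_v$ lies in $J_{u0}$ or $J_{u1}$ and so misses $x_u$. If neither is a prefix of the other, then $J_u$ and $J_v$ are disjoint. This gives (ii), which implies that the objects are distinct. ∎

*Proof of Lemma 2.* We define successively coarser partitions $\Pi_\alpha$ of $X$ into intervals, called *blocks*.

- The blocks of $\Pi_0$ are the classes of tied objects.
- If $\Pi_\alpha$ has two adjacent blocks, choose such a pair and merge it to obtain $\Pi_{\alpha+1}$. Let $h_\alpha$ be the cut that separated them, namely the union of the lower block and all blocks below it.
- At a limit ordinal, two objects share a block if they did so at some earlier stage.

The cut $h_\alpha$ splits no block of $\Pi_\alpha$, but it splits a block of every later partition. So the cuts $h_\alpha$ are distinct. Since the cuts form a set, the process must stop at some $\Pi_\gamma$ with no adjacent blocks.

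This partition has only one block. Otherwise its blocks would be densely ordered. Every countable linear order embeds in a dense one (discard any endpoints and place the elements one at a time). So we could choose objects $x_{q,i}$ that increase strictly along the lexicographic order of $\mathbb Q\times\{0,1\}$. Let $c_q\in C$ contain $x_{q,0}$ but not $x_{q,1}$. For $q<r$ we have $x_{q,1}\in c_r-c_q$, and hence $c_q\subset c_r$. The $c_q$ would then form a dense subchain of $C$.

The list consists of the cuts $h_\alpha$, $\alpha<\gamma$, in order, followed by $\varnothing$ and then $X$. If a training sequence has no negative example, its last consistent entry is $X$. If it has negative examples but no positive one, its last consistent entry is $\varnothing$.

Otherwise, let $x$ be a greatest positive object and $y$ a least negative one. Then $x\prec y$, and a cut is consistent exactly when it separates $x$ from $y$. The first stage at which $x$ and $y$ share a block is neither 0 nor a limit, so it has the form $\alpha+1$. The blocks merged at that step are those of $x$ and $y$, so $h_\alpha$ separates them. No later $h_\beta$ does, because it splits no block of $\Pi_\beta$. Neither does $\varnothing$ or $X$. Thus $h_\alpha$ is the last consistent entry. ∎

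*Proof of Lemma 3* (used only in Section 5). We use the following two results.

- *Silver's theorem* [11, Theorem 35.20]. If a coanalytic equivalence relation on a Polish space has uncountably many classes, then there is a Cantor set of pairwise inequivalent points.
- *Galvin's theorem* [11, Theorem 19.7]. If the unordered pairs from a nonempty perfect Polish space are partitioned into finitely many sets with the Baire property, then some Cantor subset has all its pairs in one part.

The relation $c_y=c_z$ is coanalytic. So there is a Cantor set $K\subseteq Y$ on which $y\mapsto c_y$ is injective. Identify $K$ with the middle-thirds set. Partition the pairs $y<z$ in $K$ according to whether $c_y\subset c_z$ or $c_z\subset c_y$. Each condition says that some object belongs to one concept and not to the other. Both parts are therefore analytic and have the Baire property.

Hence $y\mapsto c_y$ is strictly monotone on a Cantor set $K'\subseteq K$. Remove from $K'$ its two extreme points and the left endpoint of each bounded complementary interval. What remains is order-isomorphic to $\mathbb R$, and so is its image in $C$. ∎
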